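# Cluster points of a modified scaled conjugate gradient method: a sharp threshold for the Li–Fukushima exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

The scaled conjugate gradient method of Babaie-Kafaki and Ghanbari and the modified BFGS method of Li and Fukushima both add a term $C\|g_k\|^rs_k$ to the secant equation. Their convergence theorems conclude that $\liminf\|g_k\|=0$. Here it is asked whether all cluster points are stationary, assuming a bounded level set and no restarts. For the scaled conjugate gradient method with Wolfe steplengths, it is shown that this is guaranteed on polynomials if and only if $r\le1$. Sufficiency extends to Kurdyka–Łojasiewicz functions with Lipschitz gradient. For each $r>1$, a polynomial of two variables is constructed on which both methods, with suitable starting points and strong Wolfe steplengths, have nonstationary cluster points. For the modified BFGS method with strong Wolfe steplengths, stationarity on polynomials is established for $r\le1/3$; the range $1/3<r\le1$ is left open. On general $C^\infty$ functions, no exponent is sufficient for either method.

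## 1 Introduction

Conjugate gradient (CG) and quasi-Newton methods for the problem $\min_{x\in\mathbb R^n}f(x)$, with $n\ge2$ and $f$ continuously differentiable, generate iterates

$$x_{k+1}=x_k+s_k,\quad s_k=\alpha_kd_k,\quad k=0,1,\dots,\tag{1.1}$$

where $d_k$ is a descent direction. We write $g_k=\nabla f(x_k)$ and $y_k=g_{k+1}-g_k$, and assume that $g_k\ne0$ for all $k$. The steplength $\alpha_k>0$ is usually required to satisfy the Wolfe conditions

$$f(x_{k+1})-f(x_k)\le\delta g_k^Ts_k,\tag{1.2}$$

$$g_{k+1}^Ts_k\ge\sigma g_k^Ts_k,\tag{1.3}$$

with $0<\delta<\sigma<1$. In the strong Wolfe conditions, (1.3) is replaced by $|g_{k+1}^Ts_k|\le\sigma|g_k^Ts_k|$.

For nonconvex functions these conditions do not ensure convergence. Powell [15] found cycling examples for a CG method, and Dai [5, 6] and Mascarenhas [12] did so for the BFGS method, the objective in [6] being a polynomial. Recently, Diao [7] gave counterexamples for arbitrary $\delta$ and $\sigma$. To obtain convergence without convexity, Li and Fukushima [9] (see also [16]) replaced $y_k$ in the secant equation by

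$$w_k=y_k+\mu_ks_k,\quad\mu_k=C\|g_k\|^r,\tag{1.4}$$

with $C>0$ and $r>0$. Their additional safeguard for $s_k^Ty_k<0$ is inactive under (1.3). The resulting search directions are $d_k=-H_kg_k$, where $H_0=I$ and

$$H_{k+1}=V_k^T\hat H_kV_k+\frac{s_ks_k^T}{s_k^Tw_k},\quad V_k=I-\frac{w_ks_k^T}{s_k^Tw_k}.\tag{1.5}$$

We deal with two choices of $\hat H_k$, both of which keep $H_k$ positive definite:

- The method MBFGS of [9]: $\hat H_k=H_k$.
- The method MSCG of Babaie-Kafaki and Ghanbari [3], called M1 there, which modifies Andrei's SCALCG [2]: $\hat H_k=\theta_{k+1}I$, with $\theta_{k+1}=s_k^Ts_k/s_k^Tw_k$.

The global convergence theorems of [3, 9] conclude that

$$\liminf_{k\to\infty}\|g_k\|=0,\tag{1.6}$$

in [3] under the sufficient descent condition $g_k^Td_k\le-\tau\|g_k\|^2$ with a constant $\tau>0$. The exponent has no effect on this conclusion. Li and Fukushima take $r=1$, while the experiments of [3], following [16], use $r=3$ whenever $\|g_k\|<1$.

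Here, we ask whether (1.4) really removes the nonstationary cluster points of Powell's example, that is, whether

$$\lim_{k\to\infty}\|g_k\|=0.\tag{1.7}$$

The closest work is by Mannel [11], who points out that (1.6) does not guarantee stationary cluster points, and designs a different, cautious L-BFGS method satisfying (1.7). For analytic functions, Absil, Mahony and Andrews [1] prove convergence of line search methods under an angle condition, which (1.5) does not provide. We know of no earlier proof or disproof of (1.7) for MSCG or MBFGS on nonconvex functions. It turns out that the answer depends on $r$. For MSCG on polynomials the threshold is exactly $r=1$, so the two exponents in use behave differently.

In Section 2, we give conditions under which (1.7) holds. In Section 3, we construct the counterexamples. Conclusions follow in Section 4.

## 2 Stationarity of the cluster points

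We work under the same assumptions on the objective function as [3].

**Assumption A1:** The level set $\mathcal L=\{x\mid f(x)\le f(x_0)\}$ is bounded.

**Assumption A2:** The gradient of $f$ is Lipschitz continuous, with constant $L$, in an open convex neighborhood of $\mathcal L$.

Let $\gamma$ bound $\|\nabla f\|$ on $\mathcal L$, and put $\Lambda=L+C\gamma^r$. The values $f(x_k)$ decrease to a limit $f_*$, and we set $E_k=f(x_k)-f_*>0$. We also use

$$\ell_k=\|s_k\|,\quad e_k=s_k/\ell_k,\quad D_k=-g_k^Te_k,\quad\phi_k=g_{k+1}^Te_k,$$

$$b_k=D_k+\mu_k\ell_k,\quad a_k=w_k^Te_k=\phi_k+b_k.$$

From (1.3) we have $a_k\ge\mu_k\ell_k$, and from A2 we have $\|w_k\|\le\Lambda\ell_k$. Also, $V_k^Te_k=0$, and $V_k^Tu=u-(w_k^Tu/a_k)e_k$ for $u\perp e_k$. Hence

$$\|V_k\|\le\|w_k\|/a_k\le\Lambda/\mu_k.\tag{2.1}$$

**Lemma 2.1** (Zoutendijk; see [13, Theorem 3.2]). *Suppose that Assumptions A1 and A2 hold. For any method (1.1) with descent directions and Wolfe steplengths, $\sum_kD_k^2<\infty$.*

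The first estimate of the next lemma can also be read from the eigenvalue analysis of [3]. The second takes the position of $g_{k+1}$ into account, and is what yields the exact threshold.

**Lemma 2.2.** *Under Assumptions A1 and A2, MSCG with Wolfe steplengths satisfies*

$$D_{k+1}\ge\frac{\mu_k^2}{2\Lambda^2}\|g_{k+1}\|,\tag{2.2}$$

$$\sqrt2\,\|w_k\|D_{k+1}\ge\max\big\{(1-\sigma)\phi_k^2,\ b_k(\|g_{k+1}\|-|\phi_k|)-|\phi_k|\,\|g_k\|\big\}.\tag{2.3}$$

*Proof.* We omit the index $k$ except on gradients. Let $v=Vg_{k+1}=g_{k+1}-(\phi/a)w$ and $\omega=(\|v\|^2+\phi^2)^{1/2}$. Since $H_{k+1}=\theta_{k+1}(V^TV+ee^T)$, from (2.1) and $\|w\|\ge a$ we get

$$D_{k+1}=\frac{\omega^2}{\|V^Tv+\phi e\|}\ge\frac{a\omega}{\sqrt2\|w\|},\qquad\|g_{k+1}\|\le\frac{\sqrt2\|w\|}{a}\,\omega.\tag{2.4}$$

These inequalities give (2.2).

If $\phi\ge0$, then $a\ge\phi$. If $\phi<0$, then (1.3) gives $a\ge(1-\sigma)D_k\ge(1-\sigma)|\phi|$. So $a\omega\ge(1-\sigma)\phi^2$ in both cases.

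Moreover, $av=bg_{k+1}+\phi(g_k-\mu s)$. Projecting onto $e^\perp$, we obtain

$$a\omega\ge a\|v\|\ge b\|g_{k+1}-\phi e\|-|\phi|\,\|g_k\|.$$

Together with (2.4), this proves (2.3). ∎

**Theorem 2.1.** *Suppose that Assumptions A1 and A2 hold, that $0<r\le2$, and that at every stationary point $\bar x\in\mathcal L$,*

$$\max\{f(x)-f(\bar x),0\}=o(\|\nabla f(x)\|^r)\quad\text{as }x\to\bar x.\tag{2.5}$$

*Then MSCG with Wolfe steplengths satisfies (1.7).*

*Proof.* Suppose that $\|g_{k+1}\|\ge\varepsilon>0$ for all $k$ in an infinite set $\mathcal K$. By Lemma 2.1 and (2.2), $\|g_k\|^{2r}\|g_{k+1}\|\to0$ along the whole sequence. So $g_k\to0$ and $g_{k+2}\to0$ along $\mathcal K$. By A2, it follows that $\ell_k,\ell_{k+1}\ge\varepsilon/(2L)$ for large $k\in\mathcal K$.

Now (1.2) gives $D_{k+1}\le E_{k+1}/(\delta\ell_{k+1})=O(E_k)$ along $\mathcal K$. Since $w_k$ is bounded, the first term in (2.3) yields $\phi_k=O(\sqrt{E_k})$. The second then yields

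$$\frac{C\varepsilon}{2L}\|g_k\|^r\le b_k=O\big(E_k+\sqrt{E_k}\,\|g_k\|\big).\tag{2.6}$$

Along a further subsequence, $x_k$ tends to a stationary point $\bar x$ with $f(\bar x)=f_*$. By (2.5), $E_k=o(\|g_k\|^r)$. Because $1+r/2\ge r$, the right side of (2.6) is $o(\|g_k\|^r)$, a contradiction. ∎

Recall that $f$ has the *Kurdyka–Łojasiewicz (KL) property* at $\bar x$ if

$$\varphi'(f(x)-f(\bar x))\,\|\nabla f(x)\|\ge1$$

for all $x$ near $\bar x$ with $f(x)>f(\bar x)$. Here $\varphi$ is continuous, concave and increasing, is $C^1$ for positive arguments, and has $\varphi(0)=0$. Functions definable in an o-minimal structure have this property [8].

We say that $f$ has *exponent* $\vartheta\in[1/2,1)$ on $\mathcal L$ if $|f(x)-f(\bar x)|^\vartheta=O(\|\nabla f(x)\|)$ near every stationary point $\bar x\in\mathcal L$. By Łojasiewicz's inequality [10] and compactness, a real analytic function satisfying A1 has some exponent. A $C^2$ function with nondegenerate stationary points has exponent $1/2$.

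**Corollary 2.1.** *Under Assumptions A1 and A2, MSCG with Wolfe steplengths satisfies (1.7) in each of the following cases:*

*(i) $r\le1$ and $f$ has the KL property at the stationary points in $\mathcal L$; in particular, $r\le1$ and $f$ is a polynomial or is real analytic;*

*(ii) $f$ has exponent $\vartheta$ on $\mathcal L$ and $r\vartheta<1$.*

*Proof.* In case (i), let $t=f(x)-f(\bar x)>0$. Concavity gives $t\varphi'(t)\le\varphi(t)$, so $t\le\varphi(t)\|\nabla f(x)\|$, and (2.5) holds. In case (ii), $r<1/\vartheta\le2$ and (2.5) is immediate. ∎

For MBFGS, the matrix depends on the whole history. We control only its part

$$R_k=H_k-\frac{H_kg_kg_k^TH_k}{q_k},\quad q_k=g_k^TH_kg_k,$$

which is positive semidefinite and satisfies $R_kg_k=0$. Let $\nu_k=\min\{1,\mu_0,\dots,\mu_{k-1}\}$.

**Lemma 2.3.** *Under Assumptions A1 and A2, MBFGS with strong Wolfe steplengths satisfies*

$$\frac1{D_{k+1}}\le\min\left\{\frac1{b_k}+\frac3{\sqrt{\nu_{k+1}q_{k+1}}},\ \frac{3\Lambda}{\mu_k\sqrt{\nu_{k+1}q_{k+1}}}\right\}.\tag{2.7}$$

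*Proof.* We again omit the index $k$ where possible. Since $H_kg_k$ is parallel to $s$ and $V^Ts=0$, we have

$$H_{k+1}=V^TR_kV+ss^T/s^Tw.$$

Let $M=I-(\mu\ell/b)ee^T$, so that $\|M\|\le1$.

First, we show by induction that $\|R_k\|\le2/\nu_k$. This is clear for $k=0$. Assume it for $k$, and put $\Sigma=2/\nu_{k+1}$. Given $u\in\mathbb R^n$, let $t=e^Tu/b$ and $u'=u+tg_{k+1}$. Then $e^Tu'=ta$ and $Vu'=Mu+tg_k$. The number $u^TR_{k+1}u$ is the minimum of the quadratic form of $H_{k+1}$ on the line $u+\mathbb Rg_{k+1}$. Hence

$$u^TR_{k+1}u\le\Sigma\|Mu\|^2+t^2a\ell=\Sigma\|u\|^2-t^2\big(\Sigma(b^2-D_k^2)-a\ell\big).$$

We have $b^2-D_k^2\ge b\mu\ell$ and $\Sigma\mu\ge2$, and the strong Wolfe conditions give $a\le2b$. So the last bracket is nonnegative, which completes the induction.

Next, let $v=Vg_{k+1}=(b/a)w+g_k-\mu s$ and $z=R_kv$. Then

$$-d_{k+1}=V^Tz+(\phi/a)s,\qquad q_{k+1}=v^Tz+\phi^2\ell/a.$$

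Consequently $\|z\|^2\le\Sigma q_{k+1}$ and $\|(\phi/a)s\|^2\le q_{k+1}/\mu$. Since $1/D_{k+1}=\|d_{k+1}\|/q_{k+1}$, the second bound in (2.7) follows from (2.1).

Finally, $g_k^Tz=0$ gives $w^Tz/a=(v^Tz+\mu s^Tz)/b$, that is,

$$V^Tz=Mz-(v^Tz/b)e.$$

As $0\le v^Tz\le q_{k+1}$, the first bound follows. ∎

We combine this lemma with the trace and determinant argument of Powell [14] (see also [4]).

**Theorem 2.2.** *Suppose that Assumptions A1 and A2 hold and that $f$ has exponent $\vartheta$ on $\mathcal L$, with $(2+3r)\vartheta<3$. Then MBFGS with strong Wolfe steplengths satisfies (1.7). The condition on the exponent holds if $r\le1/3$ and $f$ is real analytic, and also if $r\le1$ and $f$ is $C^2$ with nondegenerate stationary points.*

*Proof.* Increasing $\vartheta$ slightly if necessary, we assume that $\vartheta>1/2$. Below, $c_1,c_2,\dots$ are positive constants independent of $k$. All cluster points have the value $f_*$, so compactness gives

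$$\|g_k\|\ge c_1E_k^\vartheta,\qquad\nu_k\ge c_2E_k^{r\vartheta}.\tag{2.8}$$

The matrices $B_j=H_j^{-1}$ satisfy

$$\operatorname{tr}B_{j+1}=\operatorname{tr}B_j-\frac{\|g_j\|^2}{q_j}+\frac{\|w_j\|^2}{s_j^Tw_j},\qquad\frac{\det B_{j+1}}{\det B_j}=\frac{s_j^Tw_j}{\alpha_j^2q_j}\ge\frac{1-\sigma}{\alpha_j}.$$

Since $\|w_j\|^2/s_j^Tw_j\le\Lambda^2/\mu_j$, for $k\ge1$ we get

$$\operatorname{tr}B_k+\sum_{j<k}\frac{\|g_j\|^2}{q_j}\le\frac{c_3k}{\nu_k},\qquad\prod_{j<k}\alpha_j\ge(1-\sigma)^k\Big(\frac{\nu_k}{c_3k}\Big)^n.\tag{2.9}$$

By (1.2), $E_j-E_{j+1}\ge\delta\alpha_jq_j$. Two applications of the arithmetic–geometric mean inequality therefore give

$$\frac1k\sum_{j<k}\frac{E_j-E_{j+1}}{\|g_j\|^2}\ge c_4\nu_k^{1+n/k}.\tag{2.10}$$

This is impossible for large $k$ if $\inf_j\|g_j\|>0$, so (1.6) holds.

By (2.8) and comparison with an integral, the sum in (2.10) is $O(E_k^{1-2\vartheta})$. Hence

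$$k\le c_5E_k^{1-2\vartheta}/\nu_k.$$

Indeed, this follows from (2.10) when $k\ge\log(1/\nu_k)$, and otherwise $k\le1/\nu_k$. Using $\|g_k\|^2/q_k\le\operatorname{tr}B_k$ with (2.8) and (2.9), we obtain

$$\frac{\|g_k\|}{\sqrt{\nu_kq_k}}\le c_6E_k^{-\rho},\qquad\rho=\frac{(2+3r)\vartheta-1}2\in(r\vartheta,1).$$

Fix $\varepsilon>0$ and consider $k\ge1$ with $\|g_k\|\ge\varepsilon$. If $\|g_{k-1}\|\ge\varepsilon/2$, the second bound in (2.7) gives $1/D_k=O(E_k^{-\rho})$. Otherwise $\ell_{k-1}\ge\varepsilon/(2L)$, so $1/b_{k-1}=O(E_k^{-r\vartheta})$, and the first bound gives the same estimate. Since $\ell_k\le(E_k-E_{k+1})/(\delta D_k)$ and $t^{-\rho}$ is integrable at zero,

$$\sum_{k:\ \|g_k\|\ge\varepsilon}\ell_k<\infty.$$

For such a $k$, let $k'$ be the first later index with $\|g_{k'}\|<\varepsilon$, which exists by (1.6). Then $\|g_k\|\le\varepsilon+L\sum_{k\le j<k'}\ell_j$, and the sum tends to zero as $k\to\infty$. Thus $\limsup\|g_k\|\le\varepsilon$ for every $\varepsilon>0$. ∎

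## 3 Counterexamples

First, we show that the bound $r\le1$ in Corollary 2.1(i) is sharp. The iterates will travel around a triangle whose vertices are stationary and whose side midpoints are not. Near each vertex, one or two short steps produce a direction almost orthogonal to the gradient. The shift $\mu_k$ computed there is too small to stop the method from passing through the next midpoint.

Fix $r>1$, $C>0$ and $0<\delta<\sigma<1$. Choose an integer $N\ge24$ with

$$r(N-3)\ge N+1.\tag{3.1}$$

Put $\lambda=1/(8N)$, $\kappa=\sigma/2$, and

$$Z_1=(1,\tfrac16),\quad Z_2=Z_1-\lambda(1,0),\quad Z_3=Z_2-\lambda(1,1).$$

For a polynomial $\Phi$ of degree at most 8, define the polynomial $F(X,Y)=X^N\Phi(u)$, where $u=Y/X^3$. It has a stationary point at the origin, and

$$F_Y=X^{N-3}\Phi'(u),\quad F_X=X^{N-1}\Psi(u),\quad\Psi=N\Phi-3u\Phi'.$$

The values $u_j$ of $u$ at $Z_j$ satisfy $0<u_3<u_1<u_2$, because $(1-2\lambda)^3>1-6\lambda$. Prescribing $\Phi,\Phi',\Phi''$ at these three numbers, we can arrange that

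$$\nabla F(Z_1)=(1,0),\quad\nabla F(Z_2)=(0,1),\quad\nabla F(Z_3)=(0,\kappa),$$

$$F_{YY}(Z_1)=1,\quad\Psi'(u_2)=\Psi'(u_3)=-1.\tag{3.2}$$

The identity $NF=XF_X+3YF_Y$ then gives

$$F(Z_1)=8\lambda,\quad F(Z_2)=4\lambda,\quad0<F(Z_3)<2\lambda.\tag{3.3}$$

Let $A_0A_1A_2$ be an equilateral triangle of side 2, with indices taken modulo 3. *Frame $i$* is the orthonormal coordinate system $(\xi,\eta)$ in which $A_i=(0,0)$, $A_{i+1}=(2,0)$ and $A_{i+2}=(1,-\sqrt3)$. Let $P_i=(1,0)$ in this frame. By Hermite interpolation there is a polynomial $f$ such that, in each frame $i$,

$$\begin{aligned}f&=F(\xi,\eta)+O(\|x-A_i\|^{N+1})&&\text{near }A_i,\\ f&=\tfrac12\eta+(\xi-1)^2+O(\|x-P_i\|^3)&&\text{near }P_i.\end{aligned}\tag{3.4}$$

Adding a sufficiently high power of $\prod_i\|x-A_i\|^2\|x-P_i\|^2$, we make $f$ coercive without changing (3.4). Then A1 and A2 hold for every $x_0$.

For small $h>0$, let $T=\operatorname{diag}(h,h^3)$ and $F_h(Z)=h^{-N}f(TZ)$ in frame $i$. On bounded sets, $F_h-F$ and its derivatives are $O(h)$. Put $\bar\mu=C2^{-r}$ and $K=2+2\bar\mu^{-1}+\bar\mu^{-3}$. We call $x_k$ an *$h$-entry at $A_i$* if, in frame $i$,

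- $x_k=T\hat Z_1$ with $\|\hat Z_1-Z_1\|\le\sqrt h$;
- $d_k$ is a positive multiple of $x_k-(1,h^4)$;
- $\|H_k\|\le K$.

Asymptotic symbols below refer to $h\to0$ and are uniform over all $h$-entries. The notation $A\asymp B$ means that $c^{-1}B\le A\le cB$ for a constant $c>0$. We need two preliminary computations.

*Tangent points.* Consider the equations

$$f(p)=\tfrac12F(Z_3)h^N,\qquad\nabla f(p)^T(p-z)=0.\tag{3.5}$$

For $h=0$ and $z$ on the $\xi$-axis they are solved by $p=P_i$. At $z=A_i$, their Jacobian with respect to $p$ has rows $(0,\frac12)$ and $(2,\frac12)$. So they define a smooth solution $p=p(z)$, depending also on $h$. For $z=(\xi_z,\eta_z)=TZ$ with $Z$ bounded, we get $p-P_i=O(h^3)$, and then (3.4) gives

$$p(z)=\big(1+O(h^3),\,O(h^6)\big).$$

Therefore the slope $m_*(z)$ of the vector $T^{-1}(p(z)-z)$ satisfies

$$h^2m_*(z)=-\frac{\eta_z}{1-\xi_z}+O(h^6),\quad\text{so that }m_*(z)=O(h).\tag{3.6}$$

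*The update in the plane.* Let $J(a,b)=(-b,a)$. For $n=2$ we have $V=Js\,(Jw)^T/s^Tw$, and (1.5) becomes

$$H_{k+1}=\frac{ss^T}{s^Tw}+\zeta\frac{\|s\|^2}{(s^Tw)^2}Jw(Jw)^T,\qquad\zeta=(Je_k)^T\hat H_kJe_k.\tag{3.7}$$

For a step between bounded points in the $Z$-coordinates, write

$$s=TS,\quad w=h^NT^{-1}W,\quad g_{k+1}=h^NT^{-1}G.$$

At such points the gradient of $f$ is $O(h^{N-3})$, so (3.1) gives

$$\mu_k=O(h^{N+1}).\tag{3.8}$$

Hence $W$ is the increment of $\nabla F_h$ over the step, up to $O(h^3)$. Using $JT^{-1}=h^{-4}TJ$, we find

$$T^{-1}d_{k+1}=-\frac{S^TG}{S^TW}S-\Gamma\,(G^TJW)\,JW,\qquad\Gamma=h^{N-6}\zeta\,\frac{S_X^2+h^4S_Y^2}{(S^TW)^2}.\tag{3.9}$$

For MSCG, $\zeta=\theta_{k+1}$ and so $h^4\Gamma=(S_X^2+h^4S_Y^2)^2/(S^TW)^3$.

**Lemma 3.1.** *Start from an $h$-entry at $A_i$, with $h$ small. There are two strong Wolfe steps of MSCG leading to a point $z=T(Z_3+o(1))$, and there is one strong Wolfe step of MBFGS leading to a point $z=T(Z_2+o(1))$, with the following property. The search direction at $z$ is a positive multiple of $p(z)-z$, and*

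$$-\nabla f(z)^T(p(z)-z)\asymp h^{N+1}.\tag{3.10}$$

*Proof.* In the $Z$-coordinates, the direction at the entry is a positive multiple of $-(1,m_0)$, with $m_0=O(h)$. Put $\hat Z_2=\hat Z_1-t_1(1,m_0)$. For $t_1=\lambda$, the quantities of this step have the limits

$$S=(-\lambda,0),\quad G=(0,1),\quad W=(-1,1),\quad-(G^TJW)JW=-(1,1).\tag{3.11}$$

Let $\psi_2(t_1)=F_X(Z_1-t_1(1,0))$. By (3.2), $\psi_2(\lambda)=0$ and $\psi_2'(\lambda)<0$.

Since $p(z)-z=(1+o(1))h^{-1}T(1,m_*)$, estimate (3.10) is equivalent to

$$-G^T(1,m_*)\asymp h^2,\tag{3.12}$$

where $G$ is the gradient of $F_h$ at $T^{-1}z$.

*The method MSCG.* Let $t=(t_1,t_2)$ range over a small fixed closed disc centered at $(\lambda,\lambda)$. As $\Gamma\asymp h^{-4}$, the second term of (3.9) dominates at $\hat Z_2$. So the direction there is a positive multiple of $-(1,m_1)$, where $m_1$ converges uniformly to a smooth function of $t_1$ that equals 1 at $\lambda$.

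Put $\hat Z_3=\hat Z_2-t_2(1,m_1)$, and let $S,G,W,\Gamma$ now refer to this second step. At the center of the disc, the limits are

$$S=-\lambda(1,1),\quad G=(0,\kappa),\quad W=(0,\kappa-1),\quad JW=(1-\kappa,0).$$

Define

$$U=-h^2\frac{S^TG}{S^TW}S+h^4\Gamma\,JW.$$

On the disc, $S^TW$, $h^4\Gamma$ and $U_X$ are all $\asymp1$. We solve the system

$$G^TJW+h^2=0,\qquad U_Y/U_X-m_*(T\hat Z_3)=0\tag{3.13}$$

for $t$. Its left sides are continuous in $t$. By (3.6), they converge uniformly to the smooth map $(G^TJW,\,-W_X/W_Y)$ formed from the limiting data, which vanishes at the center.

Let $\psi_3(t)$ be the value of $F_X$ at the limit of $\hat Z_3$. At the center, the limit map has the same differential as

$$\Big(\psi_3-\kappa\psi_2,\ \frac{\psi_3-\psi_2}{1-\kappa}\Big).$$

Here $\psi_2$ depends only on $t_1$. Also $\partial\psi_3/\partial t_2\ne0$, because $\Psi'(u_3)\ne0$ and $X\ne3Y$ at $Z_3$. Since $\kappa\ne1$, the differential is nonsingular. Shrinking the disc, we may assume that the center is the only zero of the limit map. By stability of the Brouwer degree, (3.13) has a solution $t=(\lambda,\lambda)+o(1)$.

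At this solution, (3.9) equals $h^{-2}U$, which is a positive multiple of $(1,m_*)$. Moreover,

$$-G^TU=h^2\left(\frac{(S^TG)^2}{S^TW}+h^4\Gamma\right)\asymp h^2,$$

which proves (3.12).

*The method MBFGS.* The function $\psi(t_1)=-\nabla F_h(\hat Z_2)^T(1,m_0)$ converges to $-\psi_2$ in $C^1$. So it has a zero $t_0=\lambda+o(1)$, and $\psi(t_1)\asymp t_1-t_0$ on $[t_0,t_0+h^3]$. Since $0<\zeta\le K$, on this interval (3.9) and (3.11) give

$$T^{-1}d_{k+1}=\beta_1(1,m_0)-\beta_2(1,m_1),$$

with $\beta_1\asymp t_1-t_0$, $0<\beta_2=O(h^{N-6})$ and $m_1=1+o(1)$.

The point $z=T\hat Z_2$ lies on the line through the entry and $(1,h^4)$. Thus $h^2m_0=(h^4-\eta_z)/(1-\xi_z)$, and (3.6) gives $m_0-m_*=(1+o(1))h^2$. Therefore the continuous function

$$\beta_1(m_0-m_*)-\beta_2(m_1-m_*)$$

is negative at $t_0$ and positive at $t_0+h^3$. At a zero of this function, $\beta_2=o(\beta_1)$ and $T^{-1}d_{k+1}=(\beta_1-\beta_2)(1,m_*)$. Finally, $-G^T(1,m_*)=\psi+G_Y(m_0-m_*)\asymp h^2$.

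*The line search conditions.* These are invariant under the scaling. The chosen steps tend to $Z_1\to Z_2$ and, for MSCG, $Z_2\to Z_3$. On each limiting step, $F$ decreases by more than $2\lambda$, by (3.3). The product of the gradient with the step is $-\lambda$ at the start, and is $0$ or $-\kappa\lambda$ at the end. So the strong Wolfe conditions hold strictly in the limit, and hence for small $h$. ∎

**Lemma 3.2.** *For either method and small $h$, two further strong Wolfe steps lead from the point $z$ of Lemma 3.1, through $p(z)$, to an $h'$-entry at $A_{i+1}$ with $h'\asymp h^3$. Also, for every small $h$, some starting point $x_0$ is an $h$-entry at $A_0$.*

*Proof.* Take the step $s=p-z$, where $p=p(z)$, and put $g=\nabla f(p)$. By (3.5), $g^Ts=0$ and $f(z)-f(p)\asymp h^N$. In view of (3.10), the strong Wolfe conditions hold.

By (3.8) and (3.10), $s^Tw\asymp h^{N+1}$, while $g$ and $w$ both tend to $(0,\frac12)$. By (3.7), the next direction is a descent direction orthogonal to $w$. It is thus a positive multiple of

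$$d=s-\frac{s^Tw}{g^Tw}\,g=s+O(h^{N+1}),\qquad\text{with }-g^Td\asymp h^{N+1}.$$

By (3.6), this direction has a negative slope of exact order $h^3$, and $p$ has height $O(h^6)$. So the ray from $p$ meets the side $A_{i+1}A_{i+2}$ at a distance $h'\asymp h^3$ from $A_{i+1}$.

Now use frame $i+1$. The ray passes through $(h',0)$, and its unit direction tends to $\bar s=(-\frac12,\frac{\sqrt3}2)$. Consider its points

$$x'=(h'X,h'^3Y),\qquad|Y-\tfrac16|\le\tfrac12\sqrt{h'},$$

for which $X=1+O(h'^2)$. At all of them, $f(x')=O(h^{3N})$ and $\|\nabla f(x')\|=O(h^{3N-9})=o(h^{N+1})$. Hence every such step $x'-p$ satisfies the strong Wolfe conditions.

Let $H$ be the updated matrix at $x'$. The step tends to $\bar s$, and its vector (1.4) tends to $\bar w=\bar\mu\bar s-\nabla f(P_i)$. Here $\bar s^T\bar w=\bar\mu$ and $\|\bar w\|^2=\bar\mu^2+\frac14$. For MSCG, the coefficient $\zeta$ of this update tends to $1/\bar\mu$. For MBFGS, $Jd$ is parallel to $w$, so formula (3.7) for the matrix at $p$ gives $\zeta=s^Tw/\|w\|^2\to0$. In both cases $H$ converges, uniformly in $Y$, to a matrix $\bar H$ with $\bar H\succeq\bar s\bar s^T/\bar\mu$ and $\|\bar H\|<K$. In particular, $\bar H_{22}>0$.

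It remains to choose $Y$. Let $v=(1,h'^4)-x'=(1+o(1),O(h'^3))$. With $G=\nabla F_{h'}(X,Y)$, we have

$$\nabla f(x')=h'^{N-1}(G_X,\ h'^{-2}G_Y),\qquad G\to(1,0).$$

So $v^T\nabla f(x')>0$ throughout the interval for $Y$. At its two ends, (3.2) gives $G_Y=\pm\frac12\sqrt{h'}+O(h')$, and the normalized gradient tends to $(0,\pm1)$. Consequently $(Jv)^TH\nabla f(x')$ changes sign on the interval.

At a zero, $H\nabla f(x')=cv$ for some $c$. Positive definiteness of $H$ and $v^T\nabla f(x')>0$ force $c>0$. This point is an $h'$-entry. The same argument with $H=I$ and $X=1$ provides the starting point. ∎

**Theorem 3.1.** *Let $r>1$, $C>0$ and $0<\delta<\sigma<1$. There is a coercive polynomial $f$ on $\mathbb R^2$ with the following property. For each of MSCG and MBFGS, there exist a starting point and strong Wolfe steplengths for which the iterates have exactly six cluster points, three of them nonstationary, and*

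$$\limsup_{k\to\infty}\|g_k\|=\tfrac12.$$

*Moreover, $\|g_k\|<1$ for all $k$, and the directions of MSCG satisfy the sufficient descent condition.*

*Proof.* Start at an $h$-entry with $h$ so small that Lemmas 3.1 and 3.2 apply, with $h'\le h/2$, at this and all smaller scales. Apply the lemmas repeatedly. The cluster points are the $A_i$ and the $P_i$, where the gradient norms are $0$ and $\frac12$ respectively. If the initial $h$ is small enough, all $\|g_k\|$ are less than 1.

For MSCG, $-g_{k+1}^Td_{k+1}=\theta_{k+1}\omega^2$, so (2.4) gives

$$-g_{k+1}^Td_{k+1}\ge\frac{s_k^Tw_k}{2\|w_k\|^2}\|g_{k+1}\|^2.$$

On the short steps, $s_k^Tw_k\asymp h^N$ and $\|w_k\|=O(h^{N-3})$, so the factor is bounded away from zero. On the steps ending at an entry, it has a positive limit. On the remaining steps, $g_{k+1}^Ts_k=0$, and $-g_{k+1}^Td_{k+1}=\theta_{k+1}\|g_{k+1}\|^2\ge\|g_{k+1}\|^2/\Lambda$. ∎

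The example extends to every $n\ge2$ by adding the squares of the other variables. Together with Corollary 2.1, it gives the threshold.

**Corollary 3.1.** *Fix $n\ge2$, $C>0$, $r>0$ and $0<\delta<\sigma<1$. Then MSCG satisfies (1.7) for every polynomial and starting point fulfilling A1, and for every choice of Wolfe steplengths, if and only if $r\le1$. The same is true with strong Wolfe steplengths.*

Because $\|g_k\|<1$, Theorem 3.1 also covers the rule of [3, 16] that switches from $r=1$ to $r=3$ for small gradients.

Next, we show that smoothness alone cannot replace the hypotheses of Section 2, whatever the exponent. As in [5, 12, 15], we prescribe an orbit and then interpolate. We also use the observation, made for the unmodified secant equation in [5, 7], that conjugacy determines the search direction in the plane.

Call a method (1.1) *$w$-conjugate* if $d_0=-g_0$ and if, whenever $g_{k+1}^Ts_k=0$, it produces a descent direction with $d_{k+1}^Tw_k=0$. This class contains MSCG, MBFGS and its limited memory versions. It also contains the CG methods $d_{k+1}=-g_{k+1}+\beta_kd_k$ with $\beta_k=g_{k+1}^T(w_k-ts_k)/d_k^Tw_k$ and $t\ge0$ (cf. [16]).

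**Theorem 3.2.** *Let $r>0$, $C>0$ and $0<\delta<\sigma<1$. There exist a coercive $f\in C^\infty(\mathbb R^2)$ and a sequence $\{x_k\}$ with $\limsup\|g_k\|=\frac12$ that is generated, with suitable steplengths, by every $w$-conjugate method. Each step satisfies the strong Wolfe conditions and ends at a strict local minimizer of $f$ on the search line.*

*Proof.* We prescribe gradients $g_{k+1}=-t_{k+1}Je_k$ with $t_{k+1}\ne0$. Then

$$w_k=b_ke_k-(t_{k+1}+g_k^TJe_k)Je_k,$$

so every $w$-conjugate method takes a positive multiple of

$$\operatorname{sign}(t_{k+1})\big[(t_{k+1}+g_k^TJe_k)e_k+b_kJe_k\big].\tag{3.14}$$

Suppose that $t_k>0$ and that the path turns left at $x_k$ through an angle $\omega_k\in(0,\pi/2)$. By (3.14), any prescribed left turn $\omega_{k+1}\in(0,\pi/2)$ at $x_{k+1}$ is obtained with

$$t_{k+1}=t_k\cos\omega_k+(t_k\sin\omega_k+Ct_k^r\ell_k)\cot\omega_{k+1}>0.\tag{3.15}$$

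Let $\ell=\sqrt3\,2^{r-1}/C$. Let $Q_0,\dots,Q_5$ be the vertices, in counterclockwise order, of the regular hexagon with $Q_5=(-\ell,0)$ and $Q_0=(\ell,0)$. Put $\epsilon_j=2^{-j^2}$ and $p_j=(0,\epsilon_j)$, and prescribe the gradient $(0,\frac12)$ at $p_j$.

For $j\ge j_0$, with $j_0$ large, lap $j$ visits $p_j,Q_{0,j},\dots,Q_{5,j},p_{j+1}$. The first coordinate of $Q_{i,j}$ exceeds that of $Q_i$ by exactly $2^{-j}$. Assume inductively that the direction at $p_j$ makes an angle at most $\epsilon_j^2$ with $(1,0)$. The lap is defined as follows.

- Take $Q_{0,j}$ on the search ray from $p_j$, and give it a gradient parameter $t\in(0,\epsilon_j^2)$. By (3.14), the next direction tends to that of $(\frac12,C2^{-r}\ell)=(\frac12,\frac{\sqrt3}2)$ as $j\to\infty$.
- Take $Q_{1,j}$ on this new ray.
- Put $Q_{i,j}=Q_i+(2^{-j},0)$ for $i=2,3,4$, and $Q_{5,j}=Q_5+(2^{-j},\epsilon_{j+1})$.

Then $Q_{i,j}\to Q_i$, and the six turning angles tend to $\pi/3$, uniformly in $t$. Define the gradients at $Q_{1,j},\dots,Q_{5,j}$ by (3.15).

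The last step of the lap is horizontal, so (3.14) applies at $p_{j+1}$ with parameter $-\frac12$. As $t\to0$, the six vertex gradients and the deflection at $p_{j+1}$ all tend to zero. Choose $t$ so that they are at most $\epsilon_{j+1}^2$. This closes the induction. To start it, take $x_0=Q_{5,j_0-1}$, defined by the same formula, and $g_0=(-t,0)$ with $t>0$ small enough.

Assign the value $\epsilon_j/2$ to $p_j$, and equally spaced values between $\epsilon_j/2$ and $\epsilon_{j+1}/2$ to $Q_{0,j},\dots,Q_{5,j}$. Use the same rule for $x_0$. Each step of lap $j$ lowers the value by at least $\epsilon_j/28$, whereas $|g_k^Ts_k|=O(\epsilon_j^2)$ and $g_{k+1}^Ts_k=0$. Hence the strong Wolfe conditions hold if $j_0$ is large.

Take a coercive $C^\infty$ function that equals $\eta/2+\xi^2$ near the origin and vanishes near each $Q_i$. For every visited point $Q_{i,j}$, with prescribed value $f_{i,j}$ and gradient $g_{i,j}$, add

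$$\chi\big(2^{j+2}(x-Q_{i,j})\big)\left[f_{i,j}+g_{i,j}^T(x-Q_{i,j})+\epsilon_j\|x-Q_{i,j}\|^2\right],$$

where $\chi$ is smooth, is supported in the unit disc, and equals 1 near zero. For large $j_0$ the supports are disjoint, by the choice of first coordinates, and lie where the initial function vanishes. The $C^m$ norms of these terms are $O(2^{jm}\epsilon_j)$, so their sum is $C^\infty$.

The resulting function has the prescribed values and gradients. At each new iterate, its second derivative along the incoming search line is positive. ∎

## 4 Conclusions and future work

The exponent $r$ of the Li–Fukushima secant equation plays no role in (1.6), but it does affect the stationarity of cluster points. For the method of [3] with Wolfe steplengths, (1.7) is guaranteed on polynomials with a bounded level set exactly when $r\le1$. On general smooth functions it can fail for every $r$, for this method and for the modified BFGS method of [9].

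The counterexamples concern the infinite iteration with specially chosen admissible steplengths. A positive gradient tolerance would still stop these runs. The angle-based restart used in the experiments of [3] would enforce (1.7), by Lemma 2.1.

There is also a remedy without restarts, in the spirit of Mannel's use of the most recent gradient [11]. If MSCG is run with $\mu_k=C\|g_{k+1}\|^r$, the proof of (2.2) is unchanged and gives $\|g_{k+1}\|^{2r+1}=O(D_{k+1})$. Then (1.7) holds for every $r>0$, under A1, A2 and the Wolfe conditions alone.

For MBFGS on polynomials with strong Wolfe steplengths, Theorems 2.2 and 3.1 leave the range $1/3<r\le1$ undecided. Settling it, in particular for $r=1$ with degenerate stationary points, is left for future work.
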